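# A KERNEL MEAN VALUE METHOD OF DIMENSION-INDEPENDENT ORDER IN GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual integral method of Hichert, Hoffmann, Phú and Reinhardt approximates the maximum of a Lipschitz function on a convex body in $\mathbb R^n$ with order $1+1/n$. It needs an upper bound and inverts the level set measure at every step. We replace the arithmetic mean in the method of Chew and Zheng by the mean with respect to the kernel $\exp(-s^{-r})$, $r>0$. With exact integrals, the level errors then satisfy $t_{k+1}=O(t_k^{1+r}\log(1/t_k))$ in every dimension, without an upper bound or an inversion. It suffices that the level set measure is bounded below by a power of the distance to the essential supremum. For integer $r$, no deterministic method using these integrals has a higher worst-case order on Lipschitz functions. If only level set moments of bounded degree are used, the best deterministic worst-case rate is linear.

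**Keywords:** global optimization, integral method, essential supremum, level set method, order of convergence.

**2020 Mathematics Subject Classification:** 90C26, 65K05, 65Y20.

## 1 Introduction and historical remarks

Throughout, $\mu$ is the Lebesgue measure, $D\subset\mathbb R^n$ is measurable with $0<\mu(D)<\infty$, and $f:D\to\mathbb R$ is measurable and essentially bounded. We write $[f>\alpha]$ for $\{x\in D\mid f(x)>\alpha\}$, similarly for other level sets, and put

$$\alpha^*=\operatorname{ess\,sup}f,\qquad \alpha_*=\operatorname{ess\,inf}f,\qquad m(\alpha)=\mu[f\ge\alpha],\qquad m_+(\alpha)=\mu[f>\alpha],$$

$$F(\alpha)=\int_{[f>\alpha]}(f-\alpha)\,d\mu,\qquad v(t)=m_+(\alpha^*-t)\quad(t>0).$$

The errors of a level sequence $\{\alpha_k\}$ are $t_k=\alpha^*-\alpha_k$. Convergence is *Q-superlinear* if $t_{k+1}/t_k\to0$ and *R-superlinear* if $t_k^{1/k}\to0$. It has *R-order at least* $\rho>1$ if $t_k\le\exp(-c\rho^k)$ for some $c>0$ and all large $k$.

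The method of Chew and Zheng [1] (**ZM**) takes the mean of $f$ over the current upper level set as the next level. It is Newton's method for the convex volume function $F$ of Phú and Hoffmann [8]. Since $\alpha^*$ is usually a multiple zero of $F$, the convergence is usually linear. Accelerations that estimate the multiplicity were studied in [4]. Hichert, Hoffmann, Phú and Reinhardt [5] applied Newton's method to the Fenchel conjugate of $F$ and obtained a primal-dual method (**PDM**). Their main result [5, Theorem 14] assumes that $D$ is convex and compact, $f$ has Lipschitz constant $L$, $\alpha^*<0$, and all sets $[f=\alpha]$ are null. It asserts superlinear convergence, with

$$m(\alpha_{k+1})<\frac{L\operatorname{diam}D}{|\alpha^*|\,\mu(D)^{1/n}}\;m(\alpha_k)^{1+1/n}.\tag{1}$$

The order in (1) tends to one as the dimension grows. The estimate concerns measures rather than levels, and every step requires solving an equation $m(\alpha)=u$.

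We remove these three limitations by a kernel mean value method (**KMM**) with a parameter $r>0$. For $r=1$ and any Lipschitz function on a convex body, our main result, Theorem 4, gives

$$t_{k+1}\le n\,t_k^2\,\log\frac{eL\operatorname{diam}D}{n\,t_k^2}\qquad\text{as soon as }n\,t_k^2\le L\operatorname{diam}D.$$

Each step evaluates two integrals at one level. The theorem also covers many discontinuous functions and characterizes when the step is Q-superlinear. An optional dual step preserves (1). One of the two integrals is not used by **ZM** or **PDM**. Theorem 6 shows that a deterministic method needs some such additional information to be superlinear on all Lipschitz functions. We count evaluations of integrals and make no claim about the number of point evaluations of $f$.

Other kernels have been used in integral methods before. The level-value estimation method [7, 14] applies Newton's method to a variance function, and Yao, Chen and Zheng [15] consider general deviation integrals. Means with respect to a monotone function are classical [3, Chapter III], and exponential weights in global optimization go back at least to Pincus [9]. Our one-step estimate is of the same kind as the quantitative Laplace principle in [2] and the estimate of Slot and Laurent [12] for polynomial weights. The point here is that a single flat kernel sharpens the weight automatically as the level rises. Wang, Chen and Xia [13] determine minimax rates for concave root finding with slopes bounded away from zero, a condition that usually fails for $-F$. We know of no earlier improvement of the order in (1) for general Lipschitz functions.

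Section 2 introduces the growth condition. Section 3 determines the speed of **PDM** and shows that its levels need not converge Q-superlinearly when $n\ge2$. Section 4 contains the new method and the main theorem. Lower bounds are proved in Section 5.

## 2 Growth of the level set measure

The function $v$ is positive and nondecreasing, and

$$F(\alpha^*-t)=\int_0^tv(s)\,ds\le t\,v(t).\tag{2}$$

**Definition 1.** Let $\lambda,R>0$. The function $f$ has **growth** $(\lambda,R)$ if $v(s)\ge\mu(D)(s/R)^\lambda$ for $0<s\le R$.

Taking $s=R$ shows that this implies $\alpha^*-\alpha_*\le R$. The first part of the next statement is due to Zabinsky and Smith [16].

**Proposition 1.**

1. *If $D$ is a convex body and $f$ has Lipschitz constant $L>0$, then $f$ has growth $(n,L\operatorname{diam}D)$.*
2. *Let $K\subset D$ be a convex body, $x^*\in K$, and $f(x)\ge\alpha^*-\omega(\|x-x^*\|)$ a.e. on $K$, where $\omega\ge0$ is nondecreasing. If $\omega(\rho)=O(\rho^\gamma)$ as $\rho\downarrow0$, with $\gamma>0$, then $f$ has growth $(n/\gamma,R)$ for some $R$. If $\omega(\rho)|\log\rho|^{1/r}\to0$, with $r>0$, then $t^r\log v(t)\to0$ as $t\downarrow0$.*

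**Proof.** Shrinking $K$ towards $x^*$ gives

$$v(t)\ge\mu(K)(\rho/\operatorname{diam}K)^n\quad\text{if }0<\rho\le\operatorname{diam}K\text{ and }\omega(\rho)<t.$$

For part 1 take $K=D$, a maximizer $x^*$, and $\rho\uparrow t/L$.

If $\omega(\rho)=O(\rho^\gamma)$, we get $v(s)\ge cs^{n/\gamma}$ on some interval $(0,s_0]$. Since $v(s)\ge v(s_0)$ for $s\ge s_0$, and $v(s)=\mu(D)$ for $s>\alpha^*-\alpha_*$, every sufficiently large $R$ will do.

In the last case, fix $\varepsilon>0$ and take $\rho=\exp(-\varepsilon t^{-r})$. Then $\omega(\rho)=o(t)$, so $\liminf t^r\log v(t)\ge-n\varepsilon$. Together with $v\le\mu(D)$ this proves the claim. ∎

Our algorithms stop if $m_+(\alpha_k)=0$, which happens only when $\alpha^*$ has been reached. Statements about rates refer to runs that do not stop.

## 3 The speed of PDM

Let $b>\alpha^*$ be known and put $\delta=b-\alpha^*$. For $\alpha<\alpha^*$ define the dual step

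$$S(\alpha)=\max\Big\{\beta\;\Big|\;m(\beta)\ge\frac{F(\alpha)}{b-\alpha}\Big\}.$$

By (2) we have $0<F(\alpha)/(b-\alpha)<m_+(\alpha)$. The function $m$ is left continuous and has right limits $m_+$. Hence the maximum exists, and

$$\alpha<S(\alpha)\le\alpha^*,\qquad m_+(S(\alpha))\le\frac{F(\alpha)}{b-\alpha}.\tag{3}$$

**Algorithm 1.** (**PDM** [5])

**Initialization:** Choose $\alpha_0\in[\alpha_*,\alpha^*)$.

**Iteration:** $\alpha_{k+1}=S(\alpha_k)$.

If $b=0$ and all sets $[f=\alpha]$ are null, this is the iteration to which (1) refers. The variant [5, Algorithm 4] takes the larger of $S(\alpha_k)$ and the **ZM** step. The next statement covers both.

**Proposition 2.** *Let $\alpha_0\ge\alpha_*$ and $S(\alpha_k)\le\alpha_{k+1}<\alpha^*$ for all $k$.*

1. *We have $v(t_{k+1})<t_kv(t_k)/\delta$, $\;v(t_k)\to0$ and $t_k\to0$.*
2. *If $f$ has growth $(\lambda,R)$, then*
$$v(t_{k+1})<\frac{R}{\delta\,\mu(D)^{1/\lambda}}\,v(t_k)^{1+1/\lambda},\tag{4}$$
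*and $t_{k+N}/t_k\to0$ for $N=\lceil\lambda\rceil$.*
3. *If $\log v(t)=o(\log^2t)$ as $t\downarrow0$, the convergence is R-superlinear.*

**Proof.** 1. By (2) and (3),

$$v(t_{k+1})\le\frac{t_k}{\delta+t_k}\,v(t_k).$$

The factor is at most $t_0/(\delta+t_0)<1$. Thus $v(t_k)\to0$, and positivity of $v$ forces $t_k\to0$.

2. Since $t_k\le R$, the growth condition gives $t_k\le R(v(t_k)/\mu(D))^{1/\lambda}$. With part 1 this proves (4). Applying part 1 $N$ times, we also get

$$t_{k+N}\le R\,(v(t_k)/\mu(D))^{1/\lambda}(t_k/\delta)^{N/\lambda}=o(t_k).$$

3. Put $x_k=\log(\delta/t_k)$ and $\Sigma_k=\sum_{j<k}x_j$. Then $x_k\to\infty$, and part 1 gives $\Sigma_k\le\log(\mu(D)/v(t_k))=o(x_k^2)$. For large $k$ we have $\Sigma_k>0$, and

$$\sqrt{\Sigma_{k+1}}-\sqrt{\Sigma_k}=\frac{x_k}{\sqrt{\Sigma_k+x_k}+\sqrt{\Sigma_k}}\to\infty.$$

Hence $\sqrt{\Sigma_k}/k\to\infty$, and therefore $x_k/k\to\infty$. ∎

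Estimate (1) is the case $\lambda=n$, $R=L\operatorname{diam}D$, $b=0$ of (4). In the rest of this section, $D=[0,1]^n$, $\alpha^*=-1$ and $b=0$.

**Example 1.** For $f(x)=-1-\|x\|_\infty$ we have $v(t)=t^n$ on $(0,1]$, and Algorithm 1 gives

$$t_{k+1}^n=\frac{t_k^{n+1}}{(n+1)(1+t_k)}.$$

The order $1+1/n$ is therefore exact for **PDM**.

**Example 2.** For $f(x)=-1-\exp(-\sqrt{\log(1/x_1)})$ we have $v(t)=\exp(-\log^2t)$ on $(0,1]$. By (2), Algorithm 1 satisfies $v(t_{k+1})\ge\frac14t_kv(t_k/2)$. With $z_k=\log(1/t_k)$ this yields

$$z_{k+1}^2\le(z_k+\log2)^2+z_k+\log4\le(z_k+2)^2.$$

Thus $t_{k+1}\ge e^{-2}t_k$, and $o$ cannot be replaced by $O$ in Proposition 2.3.

For Lipschitz functions on convex bodies, Proposition 2 gives Q-superlinear convergence in $n$ steps. This number cannot be reduced. In particular, for $n\ge2$ the superlinear convergence in [5, Theorem 14] holds in the R-sense but not, in general, in the Q-sense.

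**Proposition 3.** *For each $n\ge2$ there are a Lipschitz function satisfying the hypotheses of (1) and a starting level for which Algorithm 1 gives $\limsup t_{k+n-1}/t_k=1$. Adding the **ZM** step does not change the iterates.*

**Proof.** Put $\eta_j=1/(2n(j+1))$, $v_0=1$ and $\sigma_0=(\eta_0/2)^{n-1}$. Define recursively, for $j\ge0$ and $0\le i<n$,

$$t_{jn+i}=(1-i\eta_j)\sigma_j,\qquad v_{k+1}=\tfrac12(t_k-t_{k+1})v_k,\qquad \sigma_{j+1}=\tfrac18\sigma_j\,v_{jn+n-1}\,(\eta_{j+1}/2)^{n-1}.$$

The numbers $t_k$ decrease strictly to zero, $t_k\le1/8$, and $v_{k+1}\le v_k/16$. Since $t_{jn+n-1}\ge\sigma_j/2$ and $\sigma_{j+1}\le\sigma_j/4$, we have $v_{(j+1)n}\ge\frac18\sigma_jv_{jn+n-1}$. Hence $\sigma_j\le v_{jn}(\eta_j/2)^{n-1}$ for all $j$. For $jn\le k<(j+1)n$ it follows that

$$v_k\ge v_{jn}(\eta_j\sigma_j/2)^{n-1}\ge\sigma_j^n\ge t_k^n.\tag{5}$$

Put $F_k=(1+t_k)v_{k+1}$. Then $(F_k-F_{k+1})/v_{k+1}\in[7/8,9/8]$, so

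$$A_k:=\frac{F_k-F_{k+1}}{t_k-t_{k+1}}\in\Big[\frac7{16}v_k,\frac9{16}v_k\Big].$$

We now construct $v$. Let $v(0)=0$ and $v(t_k)=v_k$. Let $v$ be affine on each half of $[t_{k+1},t_k]$, with the value $y_k=2A_k-(v_k+v_{k+1})/2$ at the midpoint. The mean of $v$ on this interval is $A_k$, so $\int_0^{t_k}v=F_k$.

Since $y_k/v_k\in[11/32,5/8]$, both slopes are at least $v_k/(2t_k)$. By (5), except at the break points,

$$(v^{1/n})'\ge\frac{v_k^{1/n}}{2nt_k}\ge\frac1{2n}\quad\text{on }[t_{k+1},t_k].$$

The inverse $g:[0,1]\to[0,t_0]$ of $v^{1/n}$ is therefore strictly increasing and Lipschitz.

The function $f(x)=-1-g(\|x\|_\infty)$ satisfies the hypotheses of (1), and $m(-1-t)=v(t)$. Since $F_k/(1+t_k)=v_{k+1}$, Algorithm 1 started at $-1-t_0$ produces the levels $-1-t_k$. The **ZM** step has length $F_k/v_k=\frac12(1+t_k)(t_k-t_{k+1})$, so it is always shorter. Finally, $t_{jn+n-1}/t_{jn}=1-(n-1)\eta_j\to1$. ∎

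## 4 Acceleration by a kernel mean value method (KMM)

Fix $r>0$ and put

$$\varphi(s)=\exp(-s^{-r})\quad(s>0),\qquad F_r(\alpha)=\int_{[f>\alpha]}\varphi(f-\alpha)\,d\mu.$$

For $\alpha<\alpha^*$ define

$$M_r(\alpha)=\alpha+\varphi^{-1}\Big(\frac{F_r(\alpha)}{m_+(\alpha)}\Big)=\alpha+\Big(\log\frac{m_+(\alpha)}{F_r(\alpha)}\Big)^{-1/r}.$$

With the identity in place of $\varphi$, the first expression is the **ZM** step. Since $0<F_r(\alpha)\le\varphi(\alpha^*-\alpha)m_+(\alpha)$, we always have $\alpha<M_r(\alpha)\le\alpha^*$. We denote the error after one step by

$$T(t)=\alpha^*-M_r(\alpha^*-t).$$

**Algorithm 2.** (**KMM**)

**Initialization:** Choose $r>0$ and $\alpha_0<\alpha^*$.

**Iteration:** $\alpha_{k+1}=M_r(\alpha_k)$.

**Optional dual step:** If $b>\alpha^*$ is known, take instead $\alpha_{k+1}=\max\{M_r(\alpha_k),S(\alpha_k)\}$.

**Theorem 4.** *Let $f$ be measurable and essentially bounded. With or without the dual step, the levels of Algorithm 2 increase to $\alpha^*$, and the following statements hold.*

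1. *As $t\downarrow0$, we have $T(t)=o(t)$ if and only if $t^r\log v(t)\to0$. In this case the levels converge Q-superlinearly.*
2. *If $f$ has growth $(\lambda,R)$, then*
$$t_{k+1}\le\tau_k\log\frac{eR}{\tau_k}\qquad\text{whenever}\quad\tau_k:=\frac\lambda r\,t_k^{1+r}\le R.\tag{6}$$
*Moreover, $t_k\le\exp(-c(1+r)^k)$ for $k\ge k_0$, where $c>0$ and $k_0$ depend only on $r,\lambda,R$ and an upper bound for $t_0$.*
3. *If $f$ has growth $(\lambda,R)$, $\alpha_0\ge\alpha_*$, and the dual step is used throughout, then (4) holds as well. The measures $m_+(\alpha_k)$ then tend to zero with R-order at least $1+r$.*

**Remark 1.** Under the hypotheses of (1), part 2 applies with $\lambda=n$ and $R=L\operatorname{diam}D$. Part 3 then contains (1) and, for $r>1/n$, raises the guaranteed R-order of the measures. The algorithm uses neither $\lambda$ nor $R$.

**Remark 2.** By Proposition 1, part 2 needs only a one-sided Hölder condition at one point. For $r=1$, part 1 covers every function on a convex body whose modulus of continuity is $o(1/|\log\rho|)$. For every $r$ it covers Example 2, where **PDM** is at best linear.

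The proof rests on the following estimate.

**Lemma 5.** *For $0<s<t$,*

$$(t-T(t))^{-r}\le(t-s)^{-r}+\log\frac{v(t)}{v(s)},\tag{7}$$

$$T(t)\le s+\frac{t^{1+r}}r\log\frac{v(t)}{v(s)}.\tag{8}$$

**Proof.** Let $\alpha=\alpha^*-t$. On $[f>\alpha^*-s]$ we have $f-\alpha>t-s$. Hence

$$v(t)\,\varphi(t-T(t))=F_r(\alpha)\ge v(s)\,\varphi(t-s),$$

and taking logarithms gives (7). If $T(t)\le s$, then (8) is clear. Otherwise it follows from (7), because $z\mapsto(t-z)^{-r}$ has derivative at least $rt^{-1-r}$ on $[0,t)$. ∎

**Proof of Theorem 4.** In both variants, $0\le t_{k+1}\le T(t_k)$. If $t_k\ge\varepsilon$, then (7) with $s=\varepsilon/2$ gives

$$t_k-t_{k+1}\ge\Big((2/\varepsilon)^r+\log\frac{\mu(D)}{v(\varepsilon/2)}\Big)^{-1/r}.\tag{9}$$

This can happen only finitely often, so $t_k\to0$.

1. Suppose that $t^r\log v(t)\to0$. For fixed $\theta\in(0,1)$, inequality (8) with $s=\theta t$ gives

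$$\frac{T(t)}t\le\theta+\frac{t^r}r\log\frac{\mu(D)}{v(\theta t)}=\theta+o(1).$$

Hence $T(t)=o(t)$.

Conversely, suppose that $T(t)=o(t)$. Splitting the integral $F_r(\alpha^*-t)$ at the level $\alpha^*-t/2$ gives

$$v(t)\varphi(t-T(t))\le v(t)\varphi(t/2)+v(t/2)\varphi(t).$$

Therefore

$$\frac{v(t/2)}{v(t)}\ge\exp(-o(t^{-r}))-\exp(-(2^r-1)t^{-r}).$$

For each $\varepsilon>0$ there is thus a $t_\varepsilon>0$ such that $\log v(t)-\log v(t/2)\le\varepsilon t^{-r}$ for $t\le t_\varepsilon$. Given a small $t$, add these inequalities at $2t,4t,\dots,2^Jt$, where $t_\varepsilon/2<2^Jt\le t_\varepsilon$. We obtain

$$\log v(t)\ge\log v(t_\varepsilon/2)-\frac{\varepsilon\,t^{-r}}{2^r-1}.$$

Since $\varepsilon$ is arbitrary and $v\le\mu(D)$, it follows that $t^r\log v(t)\to0$.

2. For $0<s\le R$ we have

$$t_{k+1}\le s+\tau_k\log(R/s).$$

For $s<t_k$ this follows from (8) and the growth condition, and for $s\ge t_k$ it is trivial. The choice $s=\tau_k$ gives (6).

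Put $x_k=\log(1/t_k)$. By (6), $x_{k+1}\ge(1+r)x_k-O(\log x_k)$. Hence there is an $X\ge4$, depending only on $r,\lambda,R$, such that $x_k\ge X$ implies

$$x_{k+1}\ge(1+r)(1-x_k^{-1/2})\,x_k\ge(1+r/2)\,x_k.$$

By (9) and the growth condition, $x_{k_0}\ge X$ for an index $k_0$ depending only on the stated data. From then on $x_k$ grows at least geometrically. The product $\prod_{k\ge k_0}(1-x_k^{-1/2})$ is therefore bounded below by a positive constant depending only on $r$. This gives $x_k\ge c(1+r)^k$ for $k\ge k_0$.

3. Proposition 2 gives (4) and $m_+(\alpha_{k+1})\le\mu(D)t_k/\delta$. Now apply part 2. ∎

**Remark 3.** The logarithm in (6) cannot be removed. In Example 1, the inequality $\varphi(t-s)\le\varphi(t)\exp(-rs/t^{1+r})$ gives

$$F_r(\alpha^*-t)=\int_0^t\varphi(t-s)\,ns^{n-1}ds\le n!\,\varphi(t)\,(t^{1+r}/r)^n.$$

Thus $(t-T(t))^{-r}-t^{-r}\ge nr\log(1/t)-O(1)$. Since $T(t)=o(t)$, we get $T(t)\ge(n-o(1))\,t^{1+r}\log(1/t)$.

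**Remark 4.** The integrals need only be known up to a factor, with errors on the safe side. Let $K\ge1$ be fixed. Replace $F_r(\alpha)$ by any number in $[F_r(\alpha)/K,F_r(\alpha)]$ and $m_+(\alpha)$ by any number in $[m_+(\alpha),K\mu(D)]$. The new level is still at most $\alpha^*$, and Lemma 5 holds with $K^2\mu(D)$ in place of $v(t)$. For $\tau_k\le R$, estimate (6) then holds with $eK^{2/\lambda}R$ inside the logarithm, so the R-order is unchanged. In particular, $m_+(\alpha)$ may simply be replaced by $\mu(D)$.

## 5 Optimality of KMM

An order of convergence is meaningful only after the admissible operations have been fixed. For instance, under growth $(\lambda,R)$, one inversion of $m$ at a value below $\mu(D)(\varepsilon/R)^\lambda$ already gives accuracy $\varepsilon\le R$. We therefore count the levels at which integrals are evaluated.

### 5.1 Lipschitz functions

**Definition 2.** Let $p\ge1$ and $r\ge0$ be integers. The **kernels of type** $(p,r)$ at the level $\alpha$ vanish for $y\le\alpha$. For $y>\alpha$ they are the functions

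$$(y-\alpha)^j\quad(0\le j\le p)$$

and, if $r\ge1$, also the functions

$$(y-\alpha)^j\exp(-(y-\alpha)^{-r})\quad(-p\le j\le p),$$

with integer $j$. An **evaluation** at $\alpha$ returns $\int_D\psi(f)\,d\mu$ for all these kernels $\psi$. A **method of type** $(p,r)$ is a deterministic rule which, for each $k\ge0$, uses the evaluations at $\alpha_0,\dots,\alpha_{k-1}$ to choose an estimate $\beta_k\in\mathbb R$ and a level $\alpha_k\in\mathbb R$.

Type $(p,0)$ provides $m_+$, $F$ and, for $p\ge2$, the variance over the level set. For integer $r\ge1$, **KMM** without the dual step is of type $(1,r)$.

Let $\mathcal F$ be the class of functions $f:[0,1]^n\to[-3,-1]$ with Lipschitz constant $1$ for which all sets $[f=\alpha]$ are null. These functions satisfy the hypotheses of (1).

**Theorem 6.** *There is a constant $C=C(p,r)$ with the following property. For every method of type $(p,r)$ there is an $f\in\mathcal F$ such that, for all $k\ge0$,*

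$$|\beta_k-\alpha^*|\ge\begin{cases}\exp(-C(k+1)),&r=0,\\ \exp(-C(1+r)^k),&r\ge1.\end{cases}$$

Theorems 4 and 6 together give the following.

**Corollary 7.** *Fix $n,p$ and an integer $r\ge1$. The least number of evaluations with which a method of type $(p,r)$ guarantees accuracy $\varepsilon$ on $\mathcal F$ is*

$$\frac{\log\log(1/\varepsilon)}{\log(1+r)}+O(1)\qquad(\varepsilon\downarrow0).$$

*It is attained, up to the bounded term, by **KMM** with $\alpha_0=-3$.*

**Remark 5.** By the case $r=0$, no deterministic implementation of **PDM** with a bounded number of evaluations of $F$ and $m$ per iteration is R-superlinear on all of $\mathcal F$.

We use the standard idea of constructing the function while the method runs [6, 11]. The difficulty is to move $\alpha^*$ while preserving all earlier integrals exactly and keeping the Lipschitz constant. This requires two lemmas. The first uses factored differential operators in the manner of Pólya [10]. We write $\partial=d/dy$.

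**Lemma 8.** *Let $h_1,\dots,h_d$ be smooth on $[a-\ell,a+\ell]$ with $|h_i|\le1/\ell$. Every smooth solution of $(\partial-h_d)\cdots(\partial-h_1)u=0$ satisfies*

$$\max_{[a-\ell,a+\ell]}|u|\le\frac{3^{6d^2}}\ell\int_{a-\ell}^a|u|\,dy.$$

**Proof.** After rescaling, the interval is $[0,2]$ and $|h_i|\le1$. Put $u_1=u$ and $u_{i+1}=(\partial-h_i)u_i$, so that $u_{d+1}=0$. Let $A=\int_0^1|u|$ and $\theta=3^{-d}$.

We claim that, for $1\le i\le d$, every closed subinterval of $[0,1]$ of length $3^{i-1}\theta$ contains a point where $|u_i|\le(6/\theta)^iA$. This is clear for $i=1$. Given an interval of length $3^i\theta$, choose such points for $u_i$ in its first and last thirds. They are at least $\theta$ apart. If $H'=h_i$, then $(e^{-H}u_i)'=e^{-H}u_{i+1}$, and the oscillation of $H$ on $[0,1]$ is at most $1$. The mean value theorem gives an intermediate point where

$$|u_{i+1}|\le\frac{2e}\theta\,(6/\theta)^iA\le(6/\theta)^{i+1}A.$$

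This proves the claim.

Thus each $u_i$ is at most $B=(6\cdot3^d)^dA$ in modulus at some point. Let $U_i=\max_{[0,2]}|u_i|$. Solving $u_i'=h_iu_i+u_{i+1}$ from that point gives

$$U_i\le e^2B+2e^2U_{i+1}\le15(B+U_{i+1}).$$

Since $U_{d+1}=0$, we obtain $U_1\le30^dB\le3^{6d^2}A$. ∎

**Lemma 9.** *There is a constant $C_0=C_0(p,r)$ with the following property. Let $\alpha_0,\dots,\alpha_k,\beta$ be real numbers. Let $E$ be spanned by the constant $1$ and the kernels at $\alpha_0,\dots,\alpha_k$. Let $J$ be a closed interval of length $\ell\in(0,1]$. If $r=0$, assume that $\alpha_0,\dots,\alpha_{k-1}\notin J$. Put*

$$\ell'=e^{-C_0}\ell\quad(r=0),\qquad\ell'=e^{-C_0(k+1)^2}\ell^{1+r}\quad(r\ge1).$$

*Then $J$ contains an interval $[a-\ell',a+\ell']$, at distance at least $\ell'$ from $\alpha_k$ and $\beta$, such that*

$$\max_{[a,a+\ell']}|u|\le\frac{\ell}{2\ell'^2}\int_{a-\ell'}^a|u|\,dy\qquad(u\in E).\tag{10}$$

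**Proof.** Let $r=0$. The points $\alpha_k$ and $\beta$ cut $J$ into at most three pieces. The middle third of the longest piece has length at least $\ell/9$, and at least this distance from both points. On it every $u\in E$ is a polynomial of degree at most $p$. Apply Lemma 8 with $d=p+1$ and $h_i=0$, taking $e^{C_0}=18\cdot3^{6d^2}$.

Let $r\ge1$. The space $E$ has $d=1+(3p+2)(k+1)$ generators. On an interval containing no $\alpha_i$, each generator is either zero or given by its formula $Qe^G$. Here $Q$ is a nonzero rational function, and $G$ is $0$ or one of the functions $-(y-\alpha_i)^{-r}$. The degree of a rational function means the larger of the degrees of its reduced numerator and denominator. All $Q$ and $G'$ have degree at most $N=p+r+1$.

List these $d$ formulas. Let $Q_1e^{G_1}$ be the first, and put $h_1=G_1'+Q_1'/Q_1$. The operator $\partial-h_1$ annihilates the first entry and maps $Qe^G$ to

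$$\big(Q'+(G'-G_1'-Q_1'/Q_1)\,Q\big)e^G.$$

The degree is subadditive for sums, products and quotients, and differentiation at most doubles it. The new rational factors therefore have degree at most $8N$. Delete the entries that vanish identically and repeat. After $\nu\le d$ steps we have an operator $(\partial-h_\nu)\cdots(\partial-h_1)$ that annihilates all the original formulas, where

$$h_i=G_i'+Q_i'/Q_i,\qquad\deg Q_i\le8^dN.$$

Let $Z$ consist of $\alpha_0,\dots,\alpha_k,\beta$ and the real parts of all complex zeros and poles of $Q_1,\dots,Q_\nu$. It has at most $z=2d\,8^dN+k+2$ points. Let $J'$ be the middle third of the longest piece into which $Z$ cuts $J$. Its length and its distance from $Z$ are at least $\Delta=\ell/(3z+3)$. On $J'$ the operator annihilates $E$, and

$$|h_i|\le r\Delta^{-1-r}+2\cdot8^dN\Delta^{-1}.$$

Since $d=O(k+1)$ and $\ell\le1$, a sufficiently large $C_0(p,r)$ ensures

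$$2\ell'\le\Delta,\qquad\ell'\max_{J'}|h_i|\le1,\qquad2\cdot3^{6d^2}\ell'\le\ell.$$

Lemma 8, applied to any subinterval of $J'$ of length $2\ell'$, gives (10). ∎

We construct functions from their distributions. Let $w$ be a probability density that is positive a.e. on $[y_0,a]\subset[-3,-1]$ and zero elsewhere. Put $W(y)=\int_{y_0}^yw$ for $y\in[y_0,a]$, and $f_w(x)=W^{-1}(x_1)$ on $[0,1]^n$. Then $f_w$ is continuous, all sets $[f_w=\alpha]$ are null, and

$$\operatorname{ess\,sup}f_w=a,\qquad\int\psi(f_w)\,d\mu=\int\psi\,w\,dy$$

for bounded Borel functions $\psi$. If $w\ge1$ a.e. on $[y_0,a]$, then $f_w\in\mathcal F$.

**Proof of Theorem 6.** Put $a_{-1}=-2$, $\ell_{-1}=1/2$ and $J_{-1}=[-2,-3/2]$. At stage $k\ge0$ the earlier answers determine $\alpha_k$ and $\beta_k$. Let $E_k$ be spanned by $1$ and the kernels at $\alpha_0,\dots,\alpha_k$. Lemma 9, applied to $J_{k-1}$ with $\beta=\beta_k$, gives intervals

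$$I_k=[a_k-\ell_k,a_k],\qquad J_k=[a_k,a_k+\ell_k]$$

inside $J_{k-1}$. Its extra hypothesis for $r=0$ holds because $\alpha_j\notin J_j$ and the intervals $J_j$ are nested. Put

$$\chi_k=\mathbf 1_{[a_{k-1},a_k]}+\frac{\ell_{k-1}}{\ell_k}\mathbf 1_{I_k}.$$

This function is supported in $J_{k-1}$, and $\|\chi_k\|_1\le2\ell_{k-1}$.

We construct probability densities $w_k$, supported in $[y_0,a_k]$, such that a.e.

$$w_k\ge1\ \text{ on }[y_0,a_k],\qquad w_k=1+\ell_{k-1}/\ell_k\ \text{ on }I_k.\tag{11}$$

The evaluation at $\alpha_k$ is answered according to $f_{w_k}\in\mathcal F$.

Take $w_0=\mathbf 1_{[y_0,-2]}+\chi_0$, where $y_0\in[-3,-2]$ makes the integral equal to one. For $k\ge1$ and $u\in E_{k-1}$, inequality (10) at the preceding stage gives

$$\Big|\int u\chi_k\Big|\le2\ell_{k-1}\max_{J_{k-1}}|u|\le\frac{\ell_{k-2}}{\ell_{k-1}}\int_{I_{k-1}}|u|.$$

By the Hahn–Banach theorem in $L^1(I_{k-1})$, there is a function $g_k$, supported in $I_{k-1}$, with

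$$|g_k|\le\frac{\ell_{k-2}}{\ell_{k-1}},\qquad\int ug_k=\int u\chi_k\quad(u\in E_{k-1}).$$

Set $w_k=w_{k-1}+\chi_k-g_k$. The excess of $w_{k-1}$ over $1$ on $I_{k-1}$ absorbs $g_k$, so (11) holds. The integrals against $E_{k-1}$ are unchanged. In particular, the total mass and all earlier answers are preserved.

We have $\|w_k-w_{k-1}\|_1\le2\ell_{k-1}+\ell_{k-2}$ and $\ell_k\le\ell_{k-1}/2$. Hence $w_k$ converges in $L^1$ to a probability density $w$. With $a=\lim a_k$, we have $w\ge1$ a.e. on $[y_0,a]$ and $w=0$ elsewhere. Thus $f=f_w$ belongs to $\mathcal F$.

All kernels are bounded on $[-3,-1]$, so $\int uw=\int uw_k$ for $u\in E_k$. By induction, the method applied to $f$ produces exactly the constructed levels and estimates. Since $\alpha^*=a\in J_k$, we have $|\beta_k-\alpha^*|\ge\ell_k$.

For $r=0$ we have $\ell_k=\frac12e^{-C_0(k+1)}$. For $r\ge1$,

$$\frac{\log(1/\ell_k)}{(1+r)^k}=(1+r)\log2+C_0\sum_{j=0}^k\frac{(j+1)^2}{(1+r)^j},$$

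which is bounded in $k$. ∎

### 5.2 Continuous functions

Some quantitative assumption on $f$ is needed for superlinear convergence, even if the kernels may be chosen freely.

**Proposition 10.** *Consider a deterministic method which, for each $k\ge0$, uses the values $\int\psi_j(f)\,d\mu$, $j<k$, to choose an estimate $\beta_k$ and a bounded Borel function $\psi_k$ on $[-3,-1]$. Then there is a continuous $f:[0,1]^n\to[-3,-1]$ with $|\beta_k-\alpha^*|\ge\frac12\,6^{-k-1}$ for all $k$.*

**Proof.** Let $E_k=\operatorname{span}\{1,\psi_0,\dots,\psi_k\}$. Let $N_k(y)$ be the dimension of the subspace of those $u\in E_k$ that vanish a.e. on $[-3,y]$. We construct nested intervals $J_k=[a_k,a_k+6^{-k-1}]$ on which $N_k$ is constant. We also construct probability densities $w_k$, supported in $[-3,a_k]$ and bounded away from zero there. Start with $J_{-1}=[-2,-1]$ and $w_{-1}=\mathbf 1_{[-3,-2]}$.

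The function $N_k$ is nonincreasing, and $N_{k-1}\le N_k\le N_{k-1}+1$. It is therefore constant on one closed half of $J_{k-1}$. One of the two outer thirds of that half has distance at least $\frac12\,6^{-k-1}$ from $\beta_k$. Take it as $J_k$.

Since $N_{k-1}$ is constant on $J_{k-1}$, every $u\in E_{k-1}$ that vanishes a.e. on $[-3,a_{k-1}]$ also vanishes a.e. on $J_{k-1}$. As $E_{k-1}$ is a finite-dimensional space of bounded functions, there is a bounded $g_k$, supported in $[-3,a_{k-1}]$, with

$$\int ug_k=\int_{a_{k-1}}^{a_k}u\qquad(u\in E_{k-1}).$$

Choose $0<\varepsilon_k\le2^{-k}$ with $\varepsilon_k|g_k|\le2^{-k-2}w_{k-1}$, and put

$$w_k=w_{k-1}+\varepsilon_k\big(\mathbf 1_{(a_{k-1},a_k]}-g_k\big).$$

Answer the $k$th request by $\int\psi_kw_k$. Each change preserves the total mass and all earlier answers.

The densities converge in $L^1$ to a density $w$. Since $\prod_{j\ge0}(1-2^{-j-2})\ge1/2$, we have $w\ge w_k/2$ on $[-3,a_k]$. Thus $w$ is positive a.e. on $[-3,a]$ and zero elsewhere, where $a=\lim a_k$. The function $f_w$ reproduces all answers, and its maximum $a$ lies in every $J_k$. ∎

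## 6 Conclusions

For Lipschitz functions on convex bodies, **PDM** has worst-case order exactly $1+1/n$, and its levels are Q-superlinear only in $n$ steps in general. Changing the mean in **ZM** gives a Q-superlinear method of R-order at least $1+r$ in every dimension, with no upper bound and no inversion. For integer $r$, its number of evaluations on $\mathcal F$ is optimal up to an additive constant among deterministic methods of the same type.

These results assume that the integrals are available exactly, or within the factors of Remark 4. Near $\alpha^*$ the integral $F_r$ may be concentrated on a small part of the level set, so it can be expensive to estimate by uniform sampling. We have not analysed or tested a Monte Carlo implementation. The lower bounds do not cover randomized methods or non-integer $r$.

## References

[1] S.H. Chew and Q. Zheng, Integral Global Optimization, Springer, Berlin 1988.

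[2] M. Fornasier, T. Klock and K. Riedl, *Consensus-based optimization methods converge globally*, SIAM Journal on Optimization **34** (2024), 2973–3004.

[3] G.H. Hardy, J.E. Littlewood and G. Pólya, Inequalities, 2nd ed., Cambridge University Press, Cambridge 1952.

[4] J. Hichert, A. Hoffmann and H.X. Phú, *Convergence speed of an integral method for computing the essential supremum*, in: Developments in Global Optimization, pp. 153–170, Kluwer, Dordrecht 1997.

[5] J. Hichert, A. Hoffmann, H.X. Phú and R. Reinhardt, *A primal-dual integral method in global optimization*, Discussiones Mathematicae, Differential Inclusions, Control and Optimization **20** (2000), 257–278.

[6] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York 1983.

[7] Z. Peng, D. Wu and Q. Zheng, *A level-value estimation method and stochastic implementation for global optimization*, Journal of Optimization Theory and Applications **156** (2013), 493–523.

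[8] H.X. Phú and A. Hoffmann, *Essential supremum and supremum of summable functions*, Numerical Functional Analysis and Optimization **17** (1996), 167–180.

[9] M. Pincus, *A closed form solution of certain programming problems*, Operations Research **16** (1968), 690–694.

[10] G. Pólya, *On the mean-value theorem corresponding to a given linear homogeneous differential equation*, Transactions of the American Mathematical Society **24** (1922), 312–324.

[11] K. Sikorski, *Bisection is optimal*, Numerische Mathematik **40** (1982), 111–117.

[12] L. Slot and M. Laurent, *Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization*, Mathematical Programming **188** (2021), 443–460.

[13] J. Wang, H. Chen and Y. Xia, *Minimax-optimal root finding for monotone concave functions*, arXiv:2612.46638.

[14] D.H. Wu, W.Y. Yu, W.W. Tian and L.S. Zhang, *Level-value estimation method for solving global optimization*, Applied Mathematics and Mechanics (English Edition) **27** (2006), 1001–1010.

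[15] Y. Yao, L. Chen and Q. Zheng, *Optimality condition and algorithm with deviation integral for global optimization*, Journal of Mathematical Analysis and Applications **357** (2009), 371–384.

[16] Z.B. Zabinsky and R.L. Smith, *Pure adaptive search in global optimization*, Mathematical Programming **53** (1992), 323–338.
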